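\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vl}{\underline{v}}
\newcommand{\vh}{\overline{v}}

\begin{document}

\title{Outsourcing in the Holmstr\"om--Milgrom model:\\ What does an unknown risk aversion cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A risk neutral firm outsources an operation of duration $T$ to a firm with exponential utility, whose effort and risk aversion are both private. Output is Brownian, the cost of effort is quadratic, and the outsourcer may offer any menu of contracts that are written on the output path and have exponential moments. For every prior with compact support in $(0,\infty)$, we determine the long-run loss per unit of time caused by the unknown risk aversion. Menus of linear contracts lose an amount proportional to $T$. For general menus there is a sharp threshold on the range of the risk tolerances. Below it, the loss is equivalent to an explicit multiple of $\ln T$, and this is achieved by contracts that keep the complete information slope until a sequential test fails. Above it, the loss is linear in $T$, at a rate given by a static program. With two types, we also find the optimal menus for every horizon, up to the choice of one real parameter. They are never linear.
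\end{abstract}

\section{Introduction}

A Public-Private Partnership often lasts for decades. During that time the private partner must bear part of the operating risk, since otherwise it has no reason to reduce costs. It asks for a premium that grows with the duration of the contract and with its risk aversion. The public authority does not observe this risk aversion, and the partner gains by overstating it. How much does this ignorance cost, and which contracts make the cost smallest?

Espinosa, Hillairet, Jourdain and Pontier \cite{EHJP} meet this difficulty at the end of their study of debt outsourcing. Their outsourcer offers one contract, linear in the operational cost, and they show that it should act as if it knew a suitably chosen level of risk aversion. Hajjej, Hillairet, Mnif and Pontier \cite{HHMP} later question the restriction to linear rules, and remove it for a partner with known preferences. The usual defence of linearity is the theorem of Holmstr\"om and Milgrom \cite{HM}: with Brownian output and exponential utility, a linear contract is optimal among all functions of the path. That theorem assumes that the risk aversion is known.

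Linearity survives some forms of private information. Sung \cite{Sung} obtains an optimal menu of linear contracts when the private parameter concerns the technology, and Packham \cite{Packham} extends this to type-dependent reservation utilities. Cvitani\'c, Wan and Yang \cite{CWY} and Alonso Alvarez, Ekren and Huang \cite{AEH} reduce other screening problems with two types to control problems with state constraints. Private risk aversion has mostly been studied in static models. Jullien, Salani\'e and Salani\'e \cite{JSS} combine it with moral hazard. Landsberger and Meilijson \cite{LM} show that an insurer can extract almost all the rent when two types differ markedly in their attitude to heavy losses. The use of risk as a screening device goes back to Matthews \cite{Matthews} and Maskin and Riley \cite{MR}. We know of no solution of the Holmstr\"om--Milgrom problem with private risk aversion.

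We study that problem for a risk neutral outsourcer, an output with volatility $\sigma$, and a cost of effort $ka^2/2$. Let $\vl<\vh$ be the extreme values of the risk aversion, and compare
\[
\frac1{\vl}-\frac1{\vh}\qquad\text{with}\qquad k\sigma^2 .
\]
If the first quantity is smaller, the total loss is of order $\ln T$, and we compute its constant. If it is larger, the loss is of order $T$, and we characterize its rate. At equality we prove only that the loss is $o(T)$. The prior may be discrete or continuous, and no monotone hazard rate condition is needed. Linear menus lose order $T$ in all cases. For two types we also solve the problem at every finite horizon.

Statistical tests have been used in long relationships since Radner \cite{Radner}, and Gershkov and Perry \cite{GP} show that a privately known skill can become unimportant in the long run. Here the type has no effect on the law of the output given the effort, so a firm that misreports can pass any test as often as a truthful one. The test works for another reason. Suspending the incentives costs nothing to the type for which the contract was designed, whereas it deprives an imitator of its future rent. The imitator is risk averse, so a small probability of suspension removes most of the value of that rent, unless effort is a cheap enough protection against it. The threshold is the point at which effort becomes cheap enough.

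Section \ref{sec:pb} sets up the model, Section \ref{sec:results} states the results and Section \ref{sec:example} gives an example. Section \ref{sec:prelim} contains preliminary proofs. The three theorems are proved in Sections \ref{sec:log}, \ref{sec:lin} and \ref{sec:two}.

\section{Problem formulation}\label{sec:pb}

\subsection{Costs and revenue}

Firm $I$ outsources an operation to firm $J$ on $[0,T]$. The output $X_t$ is the reduction of the operational cost accumulated by time $t$. We measure money in units of $k\sigma^2$ and time in units of $k^2\sigma^2$, so that $k=\sigma=1$.

Under the probability $\pr$, which corresponds to zero effort, $X$ is a standard Brownian motion with augmented filtration $(\F_t)$. An \emph{effort} is a real progressively measurable process $a$ such that
\[
M^a_t=\exp\Big(\int_0^ta\,dX-\frac12\int_0^ta^2\,ds\Big)
\]
is a martingale and $\E^a\int_0^Ta^2dt<\infty$, where $d\pr^a=M^a_T\,d\pr$. Under $\pr^a$, the process $W^a=X-\int a\,dt$ is a Brownian motion.

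Firm $I$ observes only $X$. A \emph{contract} is an $\F_T$-measurable payment $\xi$ with $\E e^{p|\xi|}<\infty$ for all $p>0$. It is \emph{linear} if $\xi=\alpha+zX_T$. The payment is counted net of the operational cost and of any fixed debt service borne by $J$. Thus reimbursing a fraction $\beta$ of the cost, as in \cite{EHJP}, corresponds to $z=1-\beta$.

\subsection{Optimization problems}

If firm $J$ has risk aversion (or \emph{type}) $v>0$, its certainty equivalent for $\xi$ is
\[
J_v(\xi)=\sup_a\;-\frac1v\ln\E^a\exp\Big(-v\Big(\xi-\frac12\int_0^Ta^2dt\Big)\Big).
\]
Firm $I$ knows only the law $F$ of $v$. Its support $\V\subset(0,\infty)$ is compact, with minimum $\vl$ and maximum $\vh>\vl$. A \emph{menu} is a jointly measurable family of contracts $(\xi_v)_{v\in\V}$ such that
\begin{equation}\label{IC}
J_w(\xi_w)\ge0,\qquad J_w(\xi_w)\ge J_w(\xi_v)\qquad(v,w\in\V).
\end{equation}
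Type $v$ takes $\xi_v$ and exerts its optimal effort. Firm $I$ is risk neutral and maximizes the expectation of $X_T-\xi_v$, averaged under $F$. Requiring every type to participate loses nothing, since a refusal can be replaced by the contract $\xi=0$.

We write
\[
\theta_v=1-v,\qquad z_v=\frac1{1+v},\qquad \tau(v)=\frac1v-\frac1{\vh},\qquad\bar\tau=\tau(\vl),
\]
\[
u_\theta(y)=\frac{e^{\theta y}-1}{\theta},\qquad K_\theta(\xi)=\frac1\theta\ln\E e^{\theta\xi},
\]
with $u_0(y)=y$ and $K_0=\E$. Both $K_\theta(\xi)$ and its conditional version $K_\theta(\xi\,|\,\F_t)$ are non-decreasing in $\theta$.

\section{Main results}\label{sec:results}

\subsection{Best responses of firm $J$}

The following description is known, up to the choice of integrability conditions; see \cite{HM,CPT} and \cite[Section 2.1]{BDV}. We prove it under our assumptions in Section \ref{sec:prelim}.

\begin{lemma}\label{lem:br}
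Let $\xi$ be a contract, $v>0$ and $Y_t=K_{\theta_v}(\xi\,|\,\F_t)$. There is a process $Z$, called the slope of $\xi$ for type $v$, such that
\begin{equation}\label{Y}
Y_t=Y_0+\int_0^tZ\,dX-\frac{\theta_v}2\int_0^tZ^2ds .
\end{equation}
It is the unique optimal effort of type $v$, and $J_v(\xi)=K_{\theta_v}(\xi)$. Moreover,
\begin{equation}\label{pay}
\E^Z\xi=J_v(\xi)+\frac{1+v}2\,\E^Z\!\int_0^TZ^2dt,\qquad
\E^Z[X_T-\xi]=\frac{z_vT}2-J_v(\xi)-\Delta_v(\xi),
\end{equation}
where $\Delta_v(\xi)=\frac{1+v}2\,\E^Z\int_0^T(Z_t-z_v)^2dt$.
\end{lemma}

Conversely, any constant $Y_0$ and any bounded progressively measurable $Z$ define through \eqref{Y} a contract $Y_T$ with value $Y_0$ and slope $Z$ for type $v$.

With complete information, firm $I$ offers the slope $z_v$ with zero rent and earns $z_vT/2$. The \emph{loss due to incomplete information} is therefore
\[
L_T=\inf_{\text{menus}}\int\big(J_v(\xi_v)+\Delta_v(\xi_v)\big)F(dv).
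\]
A linear contract with slope $z$ satisfies
\begin{equation}\label{linear}
J_w(\xi)-J_v(\xi)=\tfrac12(v-w)z^2T .
\end{equation}
Hence the infimum over linear menus equals $c_{\rm lin}T$ for a constant $c_{\rm lin}$. We check in Section \ref{sec:lin} that $c_{\rm lin}>0$.

\subsection{Long horizons}

\begin{theorem}\label{th:log}
If $\bar\tau<1$, then
\[
\lim_{T\to\infty}\frac{L_T}{\ln T}=\int\frac{\tau(v)}{1-\tau(v)}\,F(dv).
\]
This limit is achieved by menus of the following form. The slope for type $v$ equals $z_v$ until a stopping time $\rho_v\le T-1$, vanishes on $(\rho_v,T-1]$, and is constant on $(T-1,T]$. Under the optimal effort of type $v$, the event $\{\rho_v<T-1\}$ has probability at most $1/(T-1)$.
\end{theorem}

The assumption holds, for instance, whenever all the complete information slopes $z_v$ are at most $1/2$.

Suppose now that $\bar\tau\ge1$, which forces $\vl<1$. Let $z:\V\to\R_+$ be bounded and Borel, and let $\Lambda:[0,\theta_{\vl}]\to\R_+$ be continuous and convex with $\Lambda(0)=0$. Put $r(v)=\Lambda(\theta_v)/\theta_v$ for $v<1$ and $r(v)=0$ for $v\ge1$. We call $(z,\Lambda)$ \emph{feasible} if
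\begin{equation}\label{feas}
r(w)\ge r(v)+\frac{z(v)^2}2\Big(v-\frac w{1-w}\Big)\qquad(v,w\in\V,\ w<1),
\end{equation}
and we define
\begin{equation}\label{prog}
c_\infty=\inf_{(z,\Lambda)\text{ feasible}}\int\Big(r(v)+\frac{1+v}2\big(z(v)-z_v\big)^2\Big)F(dv).
\end{equation}

\begin{theorem}\label{th:lin}
If $\bar\tau\ge1$, then $L_T\ge c_\infty T$ for all $T$, and $L_T/T\to c_\infty$ as $T\to\infty$. One has $c_\infty>0$ if and only if $\bar\tau>1$. If moreover $\V=\{\vl,\vh\}$ and $\lambda=F(\{\vl\})/F(\{\vh\})$, then
\begin{equation}\label{ctwo}
c_\infty=\frac{F(\{\vh\})}2\Big(\frac1{1+\vh}-\frac1{1+\vh+\lambda\chi}\Big),\qquad\chi=\vh-\frac{\vl}{1-\vl}.
\end{equation}
\end{theorem}

Together, the two theorems show that $L_T=o(T)$ if and only if $\bar\tau\le1$.

\begin{remark}
Compare \eqref{feas} with \eqref{linear}. In the long run, an imitator of type $w$ can be treated as if its risk tolerance were $1/w-1$ instead of $1/w$. Thus it gains nothing at order $T$ from the slope of a type whose tolerance is within one unit of its own.
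\end{remark}

The threshold concerns contracts written on the output, as in \cite{HM,EHJP}. An outside lottery cannot be influenced by effort, and allowing one changes the answer.

\begin{proposition}\label{prop:lot}
Suppose that each item of the menu may be a lottery over contracts, drawn publicly after the choice of firm $J$ and before any effort. Then the loss is $O(\ln T)$, whatever the value of $\bar\tau$.
\end{proposition}

Such lotteries are therefore worth an amount of order $T$ exactly when $\bar\tau>1$.

\subsection{Two types and an arbitrary horizon}

Let $\V=\{w,v\}$ with $w<v$. Set $\lambda=F(\{w\})/F(\{v\})$ and $q=(v-w-vw)/w^2$. Let $g$ be the inverse of the increasing bijection $s\mapsto\big((1+v)s+\lambda(v-w)e^s\big)/w$ of $\R$. Define $H$ by a Gaussian integral, and then $\zeta$, through
\[
H(t,x)=K_q\big(g(x+X_{T-t})\big),\qquad \zeta\big(t,H(t,x)\big)=\frac1w\,\partial_xH(t,x).
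\]
For $s\in\R$, let $\xi^s=\int_0^TZ\,dX-\frac{\theta_v}2\int_0^TZ^2dt$, where $Z_t=\zeta(t,S_t)$ and
\begin{equation}\label{S}
dS_t=-wZ_t\,(dX_t-Z_t\,dt)+\tfrac12qw^2Z_t^2\,dt,\qquad S_0=s .
\end{equation}
Finally, put
\[
\Phi(s)=\frac12\int_0^T\big(z_v-\zeta(t,s)\big)dt,\qquad D(s)=u_{\theta_w}^{-1}\Big(\frac{e^{-s}\Phi'(s)}\lambda\Big).
\]

\begin{theorem}\label{th:two}
With two types, these objects are well defined for every $T>0$, and
\[
L_T=F(\{v\})\,\min_{s\in\R}\big(\Phi(s)-\Phi'(s)+\lambda D(s)\big).
\]
A menu is optimal if and only if, for some minimizer $s$, type $v$ receives $\xi^s$ and type $w$ receives the linear contract with slope $z_w$ and value $D(s)$. The function $\zeta$ takes its values in $(0,z_v)$ and is strictly decreasing in $s$. The contract $\xi^s$ is never linear.
\end{theorem}

By \eqref{S}, a favourable surprise in the output raises the slope of the more risk averse type, and an unfavourable one lowers it.

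\section{Numerical Example}\label{sec:example}

Take two equally likely types with $\vh=1$, so that the threshold is at $\vl=1/2$. By \eqref{linear}, $c_{\rm lin}$ is given by \eqref{ctwo} with $\vh-\vl$ in place of $\chi$. Theorems \ref{th:log} and \ref{th:lin} give the last row of the following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccccc}
\vl&3/4&3/5&1/2&2/5&1/4\\
\bar\tau&1/3&2/3&1&3/2&3\\\hline
\text{best linear menu}&T/72&T/48&T/40&3T/104&3T/88\\
L_T\text{ as }T\to\infty&\sim\frac14\ln T&\sim\ln T&o(T)&\sim T/56&\sim T/32
\end{array}
\]
The loss of linear menus varies smoothly with $\vl$ and gives no sign of the threshold.

\section{Proofs of preliminary results}\label{sec:prelim}

From now on, $C$ and $c$ denote positive constants that depend neither on $T$ nor on the type. All the contracts that we construct depend measurably on the type.

\subsection{Best responses}

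\begin{proof}[Proof of Lemma \ref{lem:br}]
Write $\theta=\theta_v$. The representation of the martingale $u_\theta(Y)$ and It\^o's formula give \eqref{Y}. For $p>|\theta|$ we have $e^{p|Y_t|}\le\E[e^{p|\xi|}|\F_t]$. By Doob's inequality, $\sup_t|Y_t|$ has all exponential moments. Since $\ln M^Z_t=Y_t-Y_0-\frac v2\int_0^tZ^2ds\le Y_t-Y_0$, the process $M^Z$ is a martingale and $\E^Z\sup_t|Y_t|<\infty$. Localizing in
\[
dY=Z\,dW^Z+\tfrac12(1+v)Z^2dt
\]
gives $\E^Z\int_0^TZ^2dt<\infty$, and then \eqref{pay} with $Y_0$ in place of $J_v(\xi)$. The process $\exp(-v(Y_t-\frac12\int_0^tZ^2ds))$ is a positive $\pr^Z$-local martingale. Hence the effort $Z$ yields at least $Y_0$.

Let $a$ be any effort whose certainty equivalent is not $-\infty$, and set
\[
\tilde Y_t=-\frac1v\ln\E^a\Big[e^{-v(\xi-\frac12\int_t^Ta^2ds)}\Big|\F_t\Big],\qquad N_t=\E[e^\xi|\F_t].
\]
Two applications of Jensen's inequality give $\tilde Y_t\le\E^a[\xi-\ln(M^a_T/M^a_t)|\F_t]\le\ln N_t$. As $\theta<1$, it follows that $u_\theta(\tilde Y)\le N$. Martingale representation under $\pr^a$ gives $d\tilde Y=\tilde Z\,dW^a+\frac12(a^2+v\tilde Z^2)dt$ for some $\tilde Z$. Thus
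\[
du_\theta(\tilde Y)=e^{\theta\tilde Y}\tilde Z\,dX+dA,\qquad A_t=\frac12\int_0^te^{\theta\tilde Y}(a-\tilde Z)^2ds .
\]
The process $N-u_\theta(\tilde Y)+A$ is a non-negative $\pr$-local martingale, hence a supermartingale. Therefore $u_\theta(\tilde Y_0)+\E A_T\le\E u_\theta(\xi)=u_\theta(Y_0)$, and $\tilde Y_0\le Y_0$. In case of equality, $A=0$ and the supermartingale is a martingale. Then $\tilde Y=Y$ and $a=\tilde Z=Z$.
\end{proof}

\subsection{From approximate to exact incentive constraints}

\begin{lemma}\label{lem:glue}
Let $m\ge1$, and let $(\eta_v)_{v\in\V}$ be contracts with horizon $T$ such that $R(v):=J_v(\eta_v)\ge0$. Suppose that there are numbers $|\beta_v|\le m$ with
\begin{equation}\label{approx}
J_w(\eta_v)\le R(w)+\beta_v(v-w)+m(v-w)^2\qquad(v,w\in\V).
\end{equation}
Then $L_{T+m}\le\int\big(R(v)+\Delta_v(\eta_v)\big)F(dv)+Cm$.
\end{lemma}

\begin{proof}
Let $\pi(v)=(\vh+1-v)^2$, and define $n_v>0$ by $n_v^2/2=2(\vh+1-v)-\beta_v/m$. Set
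\[
\xi_v=\eta_v+m\pi(v)+n_v(X_{T+m}-X_T)-\tfrac12\theta_vn_v^2m .
\]
Since $K_\theta$ is additive on independent variables,
\[
J_w(\xi_v)=J_w(\eta_v)+m\pi(v)+\tfrac12mn_v^2(v-w)\le R(w)+m\pi(w),
\]
with equality for $w=v$. So \eqref{IC} holds. The added period increases $J_v+\Delta_v$ by at most $Cm$.
\end{proof}

We shall obtain \eqref{approx} from Taylor's formula in $\theta$, using $\theta_w-\theta_v=v-w$. Division by $\theta$ near $0$ is harmless: if $\psi$ is $C^3$ on an interval containing $0$ and $\psi(0)=0$, then $\psi(\theta)/\theta=\int_0^1\psi'(x\theta)dx$, so
\begin{equation}\label{divide}
\|\psi(\theta)/\theta\|_{C^2}\le\|\psi\|_{C^3}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:lot}]
Let $\Gamma=7/\vl$. Give type $v$ the contract $0$ with probability $1/T$, and otherwise the linear contract with slope $z_v$ and value $\Gamma\ln T$. By \eqref{linear}, type $w$ values this lottery at $w^{-1}\ln T+e_v(w)$, where
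\[
e_v(w)=-\frac1w\ln\Big(1+(T-1)\,T^{-w\Gamma}e^{-w(v-w)z_v^2T/2}\Big)\le0 .
\]
For $|w-v|\le1/T$, this function and its first two derivatives are $O(T^{-3})$. Add the constant $-e_v(v)$ to the payment. For large $T$, \eqref{approx} then holds with $R(w)=w^{-1}\ln T$, $\beta_v=e_v'(v)$ and $m=1$: use Taylor's formula if $|w-v|\le1/T$, and $e_v\le0$ otherwise. The correction in Lemma \ref{lem:glue} applies equally to lotteries. By \eqref{pay}, the resulting loss is at most $\Gamma\ln T+C$.
\end{proof}

\section{Proofs below the threshold}\label{sec:log}

In this section $\bar\tau<1$, $T$ is large and $\ell=\ln T$. By Lemma \ref{lem:br}, the value of a contract to any type depends only on its law under $\pr$. Its slope depends on how that law is realized on the path space. We choose one law that leaves small rents, and then realize it, up to a negligible error, with the right slope for each type.

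\subsection{A reference law}

Let $b(s)=\sqrt{(1+s)(2\ell+\ln(1+s))}$. For any continuous local martingale $N$ starting from $0$,
\begin{equation}\label{robbins}
\text{the probability that $|N_t|\ge b(\langle N\rangle_t)$ for some $t$ is at most $1/T$.}
\end{equation}
This is the mixture bound of Robbins \cite{Robbins}. It follows from the maximal inequality for the supermartingale $(1+\langle N\rangle)^{-1/2}\exp\big(N^2/(2+2\langle N\rangle)\big)$. We also have
\begin{equation}\label{alpha}
\alpha(\beta):=\sup_{s\ge0}\big(b(s)-\beta s\big)\le\frac\ell{2\beta}+O(\ln\ell),
\end{equation}
uniformly for $\beta$ in compact subsets of $(0,\infty)$. To see this, use $b(s)\le\beta'(1+s)+(2\ell+\ln(1+s))/(4\beta')$ with $\beta'=\beta-1/\ell$.

For a Brownian motion $B$, define
\[
\nu=\inf\{s:B_s\le s-b(s)\}\wedge T,\qquad\eta=B_\nu-\tfrac12\theta_{\vh}\,\nu,\qquad R(w)=K_{\theta_w}(\eta).
\]

\begin{lemma}\label{lem:ref}
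We have $\eta\ge-C\ell$. If $0<w\le\vh$ and $\tau(w)<1$, then
\[
0\le R(w)\le\frac{\tau(w)}{1-\tau(w)}\,\ell+O(\ln\ell),
\]
uniformly when $\tau(w)$ stays away from $1$.
\end{lemma}

\begin{proof}
Since $B_\nu-\nu\ge-b(\nu)$, we have $\eta\ge-\alpha((1+\vh)/2)$. Also $R(w)\ge R(\vh)=0$.

Put $\delta=\vh\,\tau(w)$ and $\beta=\vh(1-\tau(w))/2$. Then $1+\delta=\vh/w$ and $2\beta=\vh-\delta$, so that $-\theta_{\vh}+2\delta(\beta-1)=-\theta_w(1+\delta)^2$. Consequently
\[
\eta\le\eta+\delta\big(B_\nu-\nu+\alpha(\beta)+\beta\nu\big)=\delta\alpha(\beta)+(1+\delta)B_\nu-\tfrac12\theta_w(1+\delta)^2\nu .
\]
By optional stopping, $K_{\theta_w}$ of the right-hand side equals $\delta\alpha(\beta)$. We conclude with \eqref{alpha}.
\end{proof}

Choose $w_+<\min(\vl,1)$ with $\tau(w_+)<1$, and put $\theta_+=\theta_{w_+}>\max(\theta_{\vl},0)$. The lemma gives $\E e^{\theta_+\eta}\le T^C$. By Doob's inequality, $Y^*=\sup_sK_{\theta_+}(\eta\,|\,\F^B_s)$ satisfies
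\begin{equation}\label{tail}
\pr(Y^*\ge x)\le T^Ce^{-\theta_+x}.
\end{equation}

\subsection{Upper bound in Theorem \ref{th:log}}

Fix $v\in\V$, and write $\theta=\theta_v$ and $z=z_v$.

\medskip\noindent\emph{Step 1: the contract.}
Let $G=\{(s,x):-\frac12<s<T,\ x>s-b(s)\}$, and let $\nu(s,x)$ be the exit time from $G$ of $t\mapsto(s+t,x+B_t)$. On $G$, define
\[
y(s,x)=x-\tfrac12\theta_{\vh}s+K_\theta\big(B_{\nu(s,x)}-\tfrac12\theta_{\vh}\,\nu(s,x)\big).
\]
By the Markov property, $y(s,B_s)=K_\theta(\eta\,|\,\F^B_s)$ for $s<\nu$. The function $u_\theta(y)$ solves the backward heat equation in $G$. Hence $y$ is smooth and $y_s+\frac12y_{xx}+\frac\theta2y_x^2=0$.

The bounded stopping time $\nu(s,x)$ is non-decreasing in $x$. The process $u_\theta(B_t-\theta_{\vh}t/2)$ is a submartingale because $\theta\ge\theta_{\vh}$. So the last term in the definition of $y$ is non-decreasing in $x$, and
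\[
y_x\ge1 .
\]

Starting from $(0,0)$, solve
\[
dx_t=n_t\,dX_t,\qquad ds_t=n_t^2\,dt,\qquad n_t=\frac z{y_x(s_t,x_t)}\in(0,z].
\]
The coefficients are bounded and locally Lipschitz in $G$. There is thus a unique strong solution up to the time $\rho$, the minimum of $T$ and the exit time from $G$. As $s_\rho\le z^2T<T$, an exit can only occur on the curve $x=s-b(s)$. By It\^o's formula,
\[
y(s_t,x_t)=Y_t:=R(v)+zX_t-\tfrac12\theta z^2t\qquad(t<\rho).
\]
We take $\eta_v=Y_\rho$. For type $v$, it has value $R(v)$ and slope $z\mathbf 1_{\{t\le\rho\}}$.

\medskip\noindent\emph{Step 2: the distortion is bounded.}
Under the optimal effort, $dX=z\,dt+dW$ before $\rho$, with $W$ a Brownian motion. Since $0<n\le z$,
\[
x_t-s_t=\int_0^tn\,dW+\int_0^tn(z-n)\,dt'\ge\int_0^tn\,dW .
\]
The last integral has bracket $s_t$. By \eqref{robbins}, the event $\{\rho<T\}$ has probability at most $1/T$ under this effort. Hence $\Delta_v(\eta_v)\le1/2$.

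\medskip\noindent\emph{Step 3: under $\pr$, the laws of $\eta_v$ and $\eta$ are close.}
By the Dambis--Dubins--Schwarz theorem, $x_t=B_{s_t}$ for a Brownian motion $B$ on an extension of the space. Construct $\eta$ and $Y^*$ from this $B$. On $\{\rho<T\}$ we have $s_\rho=\nu$, and the continuity of $s\mapsto K_\theta(\eta\,|\,\F^B_s)$ gives $\eta_v=\eta$. Moreover, $\eta$ and all the $Y_t$ with $t\le\rho$ lie in $[-C\ell,Y^*]$.

On $\{\rho=T,\ Y^*\le T^{1/4}\}$, each increment of $Y$ over an interval of length $\sqrt T$ lies in $[-2T^{1/4},2T^{1/4}]$. Such an increment is Gaussian with standard deviation $zT^{1/4}$, so it does this with probability at most $1-c$. There are $\lfloor\sqrt T\rfloor$ independent increments. Together with \eqref{tail}, this yields
\[
\pr(\eta_v\ne\eta)\le\pr(\rho=T)\le e^{-cT^{1/4}}.
\]

Let $\mathcal I=[\min(\theta_{\vh},0),\max(\theta_{\vl},0)]$, which lies strictly to the left of $\theta_+$. H\"older's inequality and \eqref{tail} show that $\theta'\mapsto\E e^{\theta'\eta_v}-\E e^{\theta'\eta}$ has norm at most $T^Ce^{-cT^{1/4}}$ in $C^3(\mathcal I)$. The function $\theta'\mapsto\E e^{\theta'\eta}$ has norm at most $T^C$ in $C^3(\mathcal I)$. It is at least $T^{-C}$ by Jensen's inequality, since $|\E\eta|\le C\ell$. Thus the logarithm of the ratio of the two Laplace transforms tends to $0$ in $C^3(\mathcal I)$. By \eqref{divide},
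\[
e_v(\theta'):=K_{\theta'}(\eta_v)-K_{\theta'}(\eta)\longrightarrow0\quad\text{in }C^2(\mathcal I),\text{ uniformly in }v .
\]
Since $e_v(\theta_v)=0$, condition \eqref{approx} holds for large $T$ with $m=1$ and $\beta_v=e_v'(\theta_v)$. Lemmas \ref{lem:glue} and \ref{lem:ref} give
\[
L_{T+1}\le\ln T\int\frac{\tau(v)}{1-\tau(v)}F(dv)+O(\ln\ln T),
\]
with a menu of the form stated in the theorem.\qed

\subsection{Lower bound in Theorem \ref{th:log}}

\begin{lemma}\label{lem:low}
Let $w<v$ be such that $\tau=1/w-1/v<1$, and let $\gamma>1/\tau-1$. Then $\kappa=v-w-w^2/(1-w+\gamma)$ is positive, and every contract $\xi$ satisfies
\[
z_v^2\,T\,e^{-\gamma(J_w(\xi)-J_v(\xi))}\le\frac4{\gamma\kappa}+4\Delta_v(\xi).
\]
\end{lemma}

\begin{proof}
The condition on $\gamma$ reads $1-w+\gamma>w^2/(v-w)$, so $\kappa>0$. Let $Z$ and $Z+Q$ be the slopes of $\xi$ for $v$ and $w$, and let $D_t=K_{\theta_w}(\xi|\F_t)-K_{\theta_v}(\xi|\F_t)\ge0$. By \eqref{Y},
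\[
dD=Q\,dW^Z-\tfrac12\big((v-w)Z^2-2wZQ+(1-w)Q^2\big)dt .
\]
Under $\pr^Z$, the drift of $e^{-\gamma D}$ is therefore
\[
\frac\gamma2e^{-\gamma D}\big((v-w)Z^2-2wZQ+(1-w+\gamma)Q^2\big)\ge\frac{\gamma\kappa}2e^{-\gamma D}Z^2 .
\]
Thus $e^{-\gamma D}$ is a submartingale with values in $(0,1]$, and $\E^Z\int_0^Te^{-\gamma D}Z^2dt\le2/(\gamma\kappa)$. Using $z_v^2\le2Z^2+2(Z-z_v)^2$, we obtain
\[
z_v^2Te^{-\gamma D_0}\le z_v^2\,\E^Z\!\int_0^Te^{-\gamma D_t}dt\le\frac4{\gamma\kappa}+4\Delta_v(\xi).\qedhere
\]
\end{proof}

For each $T$, take a menu $(\xi^T_v)$ with loss at most $L_T+1\le C\ln T$. Fix $w\in\V$ and $v_1$ with $w<v_1<\vh$, and fix $\gamma>(1/w-1/v_1)^{-1}-1$. Since $F([v_1,\vh])>0$, some type $v=v(T)\ge v_1$ satisfies $\Delta_v(\xi^T_v)=O(\ln T)$. The constant $\kappa$ increases with $v$, so \eqref{IC} and Lemma \ref{lem:low} give
\[
J_w(\xi_w^T)\ge J_w(\xi^T_v)-J_v(\xi^T_v)\ge\gamma^{-1}\ln T-O(\ln\ln T).
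\]
Let $\gamma$ decrease to its bound, and then let $v_1$ increase to $\vh$. We get
\[
\liminf_{T\to\infty}\frac{J_w(\xi^T_w)}{\ln T}\ge\frac{\tau(w)}{1-\tau(w)}.
\]
This also holds for $w=\vh$, where the right-hand side is $0$. Fatou's lemma completes the proof of Theorem \ref{th:log}.\qed

\section{Proofs at and above the threshold}\label{sec:lin}

\subsection{Lower bound in Theorem \ref{th:lin}}

Given a menu, let $Z^v$ be the slope of $\xi_v$ for type $v$, and define
\[
z(v)^2=\frac1T\,\E^{Z^v}\!\int_0^T(Z^v)^2dt,\qquad\Lambda(\theta)=\frac1T\sup_{v\in\V}\big(\ln\E e^{\theta\xi_v}\big)^+ .
\]
On $[0,\theta_{\vl}]$, the function $\Lambda$ is convex, lower semicontinuous and at most $\theta J_{\vl}(\xi_{\vl})/T$. It is therefore continuous, and $\Lambda(0)=0$. By \eqref{IC}, the associated function $r$ satisfies $Tr(v)\le J_v(\xi_v)$, with equality when $v<1$.

The relative entropy of $\pr^{Z^v}$ with respect to $\pr$ is $Tz(v)^2/2$. For $w<1$, Jensen's inequality and \eqref{pay} give
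\[
T\theta_wr(w)\ge\ln\E e^{\theta_w\xi_v}\ge\theta_w\E^{Z^v}\xi_v-\tfrac12Tz(v)^2
\ge T\theta_wr(v)+\tfrac12Tz(v)^2\big(\theta_w(1+v)-1\big).
\]
This is \eqref{feas}. The triangle inequality in $L^2$ gives $\Delta_v(\xi_v)\ge\frac12T(1+v)(z(v)-z_v)^2$.

It remains to make $z$ bounded. Truncate it at $\bar z=\max(1,\sqrt{2r(\vl)}/\vl)$, which does not increase the objective. Suppose that $z(v)>\bar z$. If $r(w)\ge r(v)$, then \eqref{feas} holds for the slopes $0$ and $z(v)$, hence for $\bar z$. If $r(w)<r(v)$, then $w>v$ because $r$ is non-increasing. In that case $v-w/(1-w)\le-\vl^2$, and the right-hand side of \eqref{feas} at $\bar z$ is non-positive. Hence $L_T\ge c_\infty T$.

\subsection{Upper bound in Theorem \ref{th:lin}}

\noindent\emph{Step 1: creating slack.}
Take a feasible pair and $\eps\in(0,1)$, and put $\eps'=\eps\vl^2/6$. With $y(v)=r(v)+\frac12(1+v)z(v)^2$, condition \eqref{feas} reads
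\[
\theta_wy(v)-\tfrac12z(v)^2\le\Lambda(\theta_w).
\]
Add $\eps$ to $z^2$, and add the convex function $\frac\eps2\theta(\theta-\theta_{\vh})^+$ to $\Lambda$. The inequality then holds with slack at least $\eps w^2/2\ge3\eps'$. Next, replace $\Lambda$ by a maximum of $0$ and finitely many affine functions, lying between $\Lambda-2\eps'$ and $(\Lambda-\eps')^+$. This is possible by compactness. It does not increase $r$ or $y$, and it leaves a slack $\eps'$.

These changes raise the objective by at most $O(\sqrt\eps)$. We now have $z^2\ge\eps$, and $\Lambda$ is Lipschitz and vanishes on $[0,2\theta_*]$ for some $\theta_*>0$. Set $h_v(\theta')=\theta'y(v)-\frac12z(v)^2+\eps'$. After decreasing $\theta_*$, we have for all $v\in\V$
\begin{gather}
h_v(\theta')\le\Lambda(\theta')\quad\text{for }\theta'=\theta_*\text{ and for }\theta'=\theta_w>0,\ w\in\V,\label{h1}\\
h_v(0)\le-2\eps',\qquad h_v(\theta_v)=\theta_vr(v)-\tfrac12v^2z(v)^2+\eps'\le\theta_vr(v)-2\eps'.\label{h2}
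\end{gather}
Choose $d,\delta>0$ such that
\[
2d\le\min(\theta_*,\vl),\qquad d\,(\sup y+\operatorname{Lip}\Lambda)\le\eps',\qquad\delta\le\sqrt\eps/2,\qquad(1+\vh)\,\delta\sup z\le\eps'.
\]
Finally, fix $A>0$. The constants $C$ below may depend on all these choices.

\medskip\noindent\emph{Step 2: a linear contract with a test.}
Fix $v$, and omit it from the notation $z,r,y,h$. Write $\theta=\theta_v$ and $W_t=X_t-zt$, and define
\[
Y_t=Tr+zW_t+\tfrac12(1+v)z^2t,\qquad\rho=\inf\{t:W_t\le-A-\delta t\}\wedge T .
\]
Then $J_v(Y_\rho)=Tr$, $Y_\rho\ge-zA$ and $\pr^z(\rho<T)\le e^{-2A\delta}$. For $-\vh\le\theta'\le1$, Girsanov's theorem and the bound $W_\rho\ge-A-\delta\rho$ give
\begin{equation}\label{mgf}
\E e^{\theta'Y_\rho}=e^{\theta'Tr}\,\E^z\exp\Big(-(1-\theta')zW_\rho+\tfrac12\big(\theta'(1+v)-1\big)z^2\rho\Big)\le Ce^{T\max(\theta'r,\,h(\theta'))}.
\end{equation}
The event $\{\rho=T\}$ contributes at most $Ce^{Th(\theta')}$ to this expectation.

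We now define contracts $\eta_v$ with horizon $T+1$ that satisfy \eqref{approx} with $R=Tr$ and with $m$ independent of $T$. It suffices to prove \eqref{approx} for $|w-v|\le d$, and to prove $J_w(\eta_v)\le Tr(w)+C$ for the other $w$. One then enlarges $m$.

\medskip\noindent\emph{Step 3: the case $r=0$.}
Take $\eta_v=Y_\rho$, and write $\theta^+=\max(\theta,0)$. By \eqref{h2}, $h\le0$ on $(-\infty,\theta^++2d]$. By \eqref{mgf}, the Laplace transform of $\eta_v$ is at most $C$ on $[-\vh,\theta^++2d]$. On the smaller interval $[\min(\theta_{\vh},0),\theta^++d]$, its derivatives are then bounded, and Jensen's inequality bounds it away from $0$. By \eqref{divide}, $\theta'\mapsto K_{\theta'}(\eta_v)$ is bounded in $C^2$ there. It vanishes at $\theta$, which gives \eqref{approx} when $\theta_w\le\theta^++d$. When $\theta_w>\theta^++d$, \eqref{h1} and \eqref{mgf} give $J_w(\eta_v)\le Tr(w)+C$.

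\medskip\noindent\emph{Step 4: the case $r>0$.}
Here $\theta>2\theta_*$. A more risk averse type could collect the rent $Tr$ by failing the test at once, so we add a gamble after failure.

Let $p\ge r$ be the left derivative of $\Lambda$ at $\theta$, and let $\Lambda_v(\theta')=\Lambda(\theta)+p(\theta'-\theta)$ be the corresponding supporting line. Put $\Gamma=\operatorname{Lip}\Lambda/\theta_*$, and take $T$ so large that $\Gamma T>A\sup z$. Outside the event $\mathcal B=\{\rho<T,\ Y_\rho<pT\}$, set $\eta_v=Y_\rho$. On $\mathcal B$, set $\eta_v=pT$ if $X_{T+1}-X_T$ exceeds an $\F_T$-measurable level, and $\eta_v=-\Gamma T$ otherwise. Choose the level so that $\E[e^{\theta\eta_v}|\F_T]=e^{\theta Y_\rho}$. Then $J_v(\eta_v)=Tr$. We claim that
\begin{equation}\label{mgf2}
\E e^{\theta'\eta_v}\le Ce^{T\max(\Lambda_v(\theta'),\,h(\theta'))}\qquad(\theta_*\le\theta'\le1).
\end{equation}
The following cases cover the whole expectation.
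\begin{itemize}
\item The low outcome on $\mathcal B$ contributes at most $e^{-pT}\le e^{T\Lambda_v(\theta')}$.
\item The high outcome on $\mathcal B$ contributes at most $e^{(\theta'-\theta)pT}\E e^{\theta\eta_v}=e^{T\Lambda_v(\theta')}$.
\item If $\theta'<\theta$, the same bound holds on $\{\rho<T,\ Y_\rho\ge pT\}$, and $\{\rho=T\}$ contributes at most $Ce^{Th(\theta')}$.
\item If $\theta'\ge\theta$, the complement of $\mathcal B$ is covered by \eqref{mgf}, because $\theta'r\le\Lambda_v(\theta')$.
\end{itemize}

From \eqref{h1} and \eqref{mgf2} we get $J_w(\eta_v)\le Tr(w)+C$ when $\theta_w\ge\theta_*$, and $J_w(\eta_v)\le K_{\theta_*}(\eta_v)\le C$ otherwise.

For the local estimate, \eqref{h2} gives $h\le\Lambda_v$ on $[\theta-2d,\theta+2d]$. So $e^{-T\Lambda_v(\theta')}\E e^{\theta'\eta_v}\le C$ on that interval. This quantity is the Laplace transform of $\eta_v-pT$, at $\theta'-\theta$, under the probability with density proportional to $e^{\theta\eta_v}$. As in Step 3, its logarithm is bounded in $C^2([\theta-d,\theta+d])$. On that interval, therefore,
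\[
K_{\theta'}(\eta_v)=T\Lambda_v(\theta')/\theta'+e(\theta'),\qquad e(\theta)=0,\quad\|e\|_{C^2}\le C .
\]
As $\Lambda_v\le\Lambda$, this proves \eqref{approx} for $|w-v|\le d$.

\medskip\noindent\emph{Step 5: conclusion.}
The slope $Z$ of $\eta_v$ for type $v$ is $z$ on $[0,\rho]$. It vanishes afterwards, except during the gamble, where \eqref{pay} gives
\[
\frac{1+v}2\,\E^Z\!\int_T^{T+1}Z^2dt=\E^Z[\eta_v-Y_\rho]\le(pT+zA)e^{-2A\delta}.
\]
Hence $\Delta_v(\eta_v)\le\frac12T(1+v)(z-z_v)^2+C_0Te^{-2A\delta}+C$, where $C_0$ does not depend on $A$. Apply Lemma \ref{lem:glue}, and let $T\to\infty$, $A\to\infty$ and $\eps\to0$ in this order. The initial feasible pair was arbitrary, so $\limsup L_T/T\le c_\infty$.

\subsection{Evaluation of the constants}

For $w<1$, the number $v-w/(1-w)$ has the sign of $1/w-1/v-1$. If $\bar\tau=1$, the pair $z(v)=z_v$, $\Lambda=0$ is therefore feasible, and $c_\infty=0$.

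If $\bar\tau>1$, there are disjoint neighbourhoods $U_-$ of $\vl$ and $U_+$ of $\vh$ in $\V$ such that \eqref{feas} implies $r(w)\ge c\,z(v)^2$ for $w\in U_-$ and $v\in U_+$. Then
\[
c_\infty\ge\min\big(F(U_-),F(U_+)\big)\inf_{v\in\V,\,x\in\R}\Big(cx^2+\tfrac12(x-z_v)^2\Big)>0 .
\]
With \eqref{linear} in place of \eqref{feas}, the same argument gives $c_{\rm lin}>0$, whatever the value of $\bar\tau$.

With two types, \eqref{feas} gives $r(\vl)\ge\chi z(\vh)^2/2$. Minimizing the objective under this constraint alone gives \eqref{ctwo}. The minimum is attained at
\[
z(\vh)=\frac1{1+\vh+\lambda\chi},\qquad z(\vl)=z_{\vl},\qquad r(\vh)=0,\qquad r(\vl)=\tfrac12\chi z(\vh)^2 .
\]
These rents come from the convex function $\Lambda$ that vanishes up to $\max(\theta_{\vh},0)$ and is affine afterwards. The other constraints hold because $\chi\le\vh-\vl$ and $z(\vh)\le z_{\vl}$. This completes the proof of Theorem \ref{th:lin}.\qed

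\section{Proofs for two types}\label{sec:two}

Put $\mu(s)=1+v+\lambda(v-w)e^s$. Equation \eqref{pde} below is a nonlinear diffusion equation of the class solved by Fokas and Yortsos \cite{FY}. Our definition of $\zeta$ is the classical combination of a hodograph and a Cole--Hopf transformation. A Bellman equation of a related form is studied by other methods in \cite{BDV}, for limited liability and known risk aversion.

\begin{lemma}\label{lem:zeta}
The function $\zeta$ is well defined and smooth on $[0,T]\times\R$, takes its values in $(0,z_v)$, and is strictly decreasing in $s$. It satisfies
\begin{equation}\label{pde}
\partial_t(1/\zeta)=\tfrac12w^2(\zeta_{ss}+q\zeta_s),\qquad\zeta(T,s)=1/\mu(s).
\end{equation}
\end{lemma}

\begin{proof}
We have $g'=w/\mu(g)\in(0,wz_v)$. So $g$ is strictly concave, and its derivatives of all positive orders are bounded. It follows that $H$ is smooth, $H-g$ is bounded, and $H_x$, which is a weighted mean of $g'$, lies in $(0,wz_v)$. Thus $H(t,\cdot)$ is a diffeomorphism of $\R$. This gives the definition, smoothness, range and terminal value of $\zeta$.

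The function $H(t,\cdot)$ is concave. This is clear if $q=0$. If $q>0$, it holds because convolution preserves log-concavity. If $q<0$, it holds because mixtures of log-convex functions are log-convex. For $t<T$, the function $H_x(t,\cdot)$ is also analytic. It is not constant, since $g$ has different slopes at $\pm\infty$. Hence it is strictly decreasing, and so is $\zeta(t,\cdot)$.

Finally, $H_t+\frac12H_{xx}+\frac q2H_x^2=0$. From $H_x=w\zeta(t,H)$ we get $H_{xx}=w^2\zeta\zeta_s$, and then $H_t=-\frac12w^2\zeta(\zeta_s+q\zeta)$. Equating $\partial_tH_x$ and $\partial_xH_t$ gives $\zeta_t+\frac12w^2\zeta^2(\zeta_{ss}+q\zeta_s)=0$, which is \eqref{pde}.
\end{proof}

With $Z_t=\zeta(t,S_t)$, equation \eqref{S} has bounded and locally Lipschitz coefficients. So $\xi^s$ is a well defined contract, with value $0$ and slope $Z$ for type $v$. This slope is not constant, because $\zeta(t,\cdot)$ is injective and $S$ has positive quadratic variation. Hence $\xi^s$ is not linear.

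\begin{lemma}\label{lem:verif}
Let $\xi$ be a contract with $J_v(\xi)=0$ and slope $Z$ for type $v$. For $s\in\R$, define $S$ from this $Z$ by \eqref{S}. Then
\begin{equation}\label{verif}
\Delta_v(\xi)+\lambda e^su_{\theta_w}\big(J_w(\xi)\big)=\Phi(s)+\E^Z\!\int_0^T\frac{(Z_t-\zeta(t,S_t))^2}{2\zeta(t,S_t)}\,dt .
\end{equation}
Moreover, $J_w(\xi^s)=D(s)$ and $\Delta_v(\xi^s)=\Phi(s)-\Phi'(s)$.
\end{lemma}

\begin{proof}
With $Y$ as in \eqref{Y}, we have $du_{\theta_w}(Y)=e^{\theta_wY}\big(Z\,dX+\frac12(v-w)Z^2dt\big)$ and $S=s+\theta_wY-\ln M^Z$. Since $\sup|Y|$ has exponential moments, localization gives
\[
e^su_{\theta_w}\big(J_w(\xi)\big)=e^s\,\E u_{\theta_w}(\xi)=\frac{v-w}2\,\E^Z\!\int_0^Te^{S}Z^2dt<\infty .
\]
So the left-hand side of \eqref{verif} equals $\frac12z_vT-\E^Z\int_0^T\big(Z-\frac12\mu(S)Z^2\big)dt$.

Let $U(t,s)=\frac12\int_t^T\zeta(t',s)\,dt'$. Integrating \eqref{pde} gives $w^2(U_{ss}+qU_s)=\mu-1/\zeta$. Under $\pr^Z$, the drift of $U(t,S_t)$ is therefore
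\[
-\frac\zeta2+\frac{Z^2}2\Big(\mu-\frac1\zeta\Big)=-\Big(Z-\frac{\mu Z^2}2\Big)-\frac{(Z-\zeta)^2}{2\zeta}.
\]
The function $U$ is bounded and vanishes at $t=T$. Localization yields \eqref{verif}.

Apply \eqref{verif} to $\xi^s$ with an arbitrary parameter $s'$. It shows that $\Delta_v(\xi^s)+\lambda e^{s'}u_{\theta_w}(J_w(\xi^s))\ge\Phi(s')$, with equality at $s'=s$. The derivatives therefore agree at $s'=s$, which gives the last two formulas.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
Given a menu, put $\xi=\xi_v-J_v(\xi_v)$. By \eqref{IC}, the loss of the menu is at least
\begin{equation}\label{relax}
F(\{v\})\big(\Delta_v(\xi)+\lambda J_w(\xi)\big)+J_v(\xi_v)+F(\{w\})\Delta_w(\xi_w),
\end{equation}
with equality if and only if $J_w(\xi_w)=J_w(\xi_v)$. We first minimize $\Delta_v+\lambda J_w$ among the contracts with $J_v=0$.

The linear contract with slope $z_v$ has $\Delta_v=0$ and $J_w=\bar D:=\frac12(v-w)z_v^2T$. So we need only consider contracts with $J_w(\xi)\in[0,\bar D]$. Applying \eqref{verif} to this linear contract also shows that $D(s)\in[0,\bar D]$ for every $s$.

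Let $\bar s=|\theta_w|\bar D$. The mean of $u_{\theta_w}'$ between $J_w(\xi)$ and $D(s)$ is continuous in $s$ and lies in $[e^{-\bar s},e^{\bar s}]$. By the intermediate value theorem, it equals $e^{-s}$ for some $s\in[-\bar s,\bar s]$. For this $s$,
\[
e^s\big(u_{\theta_w}(J_w(\xi))-u_{\theta_w}(D(s))\big)=J_w(\xi)-D(s).
\]
Subtracting the identities \eqref{verif} for $\xi$ and $\xi^s$ now gives
\[
\Delta_v(\xi)+\lambda J_w(\xi)\ge\Phi(s)-\Phi'(s)+\lambda D(s).
\]
Equality forces $Z_t=\zeta(t,S_t)$, hence $\xi=\xi^s$ by pathwise uniqueness. The right-hand side is continuous in $s$ and is the value achieved by $\xi^s$. So the minimum is attained, and the minimizing contracts are exactly the $\xi^s$ for which $s$ minimizes the right-hand side.

The other terms of \eqref{relax} vanish, and equality holds there, exactly when $J_v(\xi_v)=0$ and $\xi_w$ is linear with slope $z_w$ and value $D(s)$. This pair is a menu, since \eqref{linear} gives
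\[
J_v(\xi_w)=D(s)-\tfrac12(v-w)z_w^2T\le\tfrac12(v-w)(z_v^2-z_w^2)T<0 .\qedhere
\]
\end{proof}

\end{document}
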